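# When Does an Optimal Strategy Exist? — Nonparametric Lob-Pass Problem with Weighted Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the lob-pass problem, the chance of winning with each of two shots is an unknown function of how often the player has lobbed. We ask whether the player pays anything for not knowing the shape of these functions. The answer depends on how the opponent weights the past. For a broad class of weights, we prove that the optimal cumulative loss in $t$ trials is $\Lambda\log t$, where $\Lambda$ is given by a geometric mean of Szegő–Kolmogorov type. A strategy attaining $\Lambda$ needs only one number in advance, a curvature. Every strategy with logarithmic loss, however, collects only finite information about this number in the whole infinite game. We deduce that one strategy attains $\Lambda$ for all curves if and only if the weights follow a power law. The uniform weights of the usual model belong to this exceptional case.

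*Index Terms*—bandit problem, lob-pass problem, nonparametric estimation, spectral factorization, incomplete learning.

## I Introduction

A player who repeats an action teaches his opponent to expect it. Abe and Takeuchi [2] modeled this by a tennis game with two shots. A lob and a pass succeed with unknown probabilities $f_L(s)$ and $f_P(s)$, where the state $s$ is the fraction of lobs so far. For straight lines, logarithmic upper and lower bounds on the loss are known [3][4].

Hiraoka and Amari [1] allowed arbitrary monotone concave curves. They obtained loss $O(t^\epsilon)$, and argued that the unknown nonlinear parts make the order $\log t$ impossible. Hiraoka and Yoshizawa [5] treated known curves, also with a forgetting factor. More recent work on bandits with memory includes regret of order $t^{2/3}$, up to logarithms, for Lipschitz functions of a discounted average [6], and bounds for linear bandits with a finite window [7]. It is also known that a sliding window can make standard learning rules exploitable [8]. To our knowledge, none of these papers determines the coefficient of $\log t$ or asks whether one strategy can attain it.

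The present paper lets the state be a weighted average of the past shots and settles both points. In logarithmic time, the loss is essentially a stationary quadratic form in the error of the lob rate. Factorizing this form turns any strategy into an estimator of the optimal rate, which gives a lower bound. Passing an efficient estimator through the inverse factor gives a strategy that meets the bound.

The factor depends on the curvature of the curves, except when the weights follow a power law. The state moves by only $O(1/t)$ per trial, so a late excursion large enough to reveal the curvature costs much more than $\log t$. Ignorance of the nonlinear parts therefore does have a price. It appears in the coefficient rather than the order, and it vanishes for the uniform weights of [1].

Several of our tools are classical. Logarithmic cost with a sharp constant, and least squares estimation of the slope, come from the memoryless control problem of Lai and Robbins [9]. Spectral factorization is standard in prediction and regulation [10][11]. Appendix B adapts the arguments of Dawid [12] and Rissanen [13].

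## II Statement of the problem

At trial $t$ the player chooses a lob ($x_t=1$) or a pass ($x_t=0$). He wins ($z_t=1$, otherwise $z_t=0$) with probability $w(x_t,s_t)$, where

$$w(x,s)=xf_L(s)+(1-x)f_P(s).$$

Put $X(v)=x_{\lceil v\rceil}$ for real $v>0$. The state $s_1$ is arbitrary, and

$$s_{t+1}=S(t),\qquad S(v)=\int_0^1X(uv)\rho(u)\,du. \tag{1}$$

We call the probability density $\rho$ the *memory*. It is a *power law* if $\rho(u)=pu^{p-1}$ with $p\ge1$. The model of [1] is $p=1$. The player knows $\rho$ and may randomize, but he is given no horizon.

The first three conditions are those of [1].

**Condition 1 (smoothness and monotonicity)** *The curves are $C^2$ on $[0,1]$, with $f_L'<0<f_P'$. The difference $F=f_P-f_L$ satisfies $F(0)<0<F(1)$.*

**Condition 2 (concavity)** *Both curves are concave.*

**Condition 3 (matching)** *The maximizer $\theta$ of $w(r,r)$ satisfies $F(\theta)=0$.*

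Define

$$\alpha=w(\theta,\theta),\qquad \beta=F'(\theta),\qquad \gamma=-\frac{\theta f_L''(\theta)+(1-\theta)f_P''(\theta)}{2\beta}.$$

We call $\gamma\ge0$ the *curvature*. Condition 3 gives $f_L'(\theta)=-\beta(1-\theta)$ and $f_P'(\theta)=\beta\theta$. The cumulative loss is

$$L_T=E\mathcal L_T,\qquad \mathcal L_T=\sum_{t\le T}\{\alpha-w(x_t,s_t)\}.$$

Let $m(\lambda)=\int_0^1u^\lambda\rho(u)\,du$, and put

$$W_\gamma(\omega)=\left(\tfrac14+\omega^2\right)\left\{\operatorname{Re}m(-\tfrac12+i\omega)+\gamma\,|m(-\tfrac12+i\omega)|^2\right\}. \tag{2}$$

**Condition 4 (memory)** *The density $\rho$ is $C^2$ on $(0,1]$, the functions $\rho$, $u\rho'$, $u^2\rho''$ are bounded, $\rho(1)>0$, and $\inf_\omega W_0(\omega)>0$.*

All four conditions are assumed throughout. Every finite mixture of power laws satisfies Condition 4.

Some positivity of $W_0$ is needed for $\log t$ to be the right scale. Suppose $W_0(\omega)<0$, and choose $\lambda=(\epsilon-1)/2+i\omega$ with $0<\epsilon<1$ and $\operatorname{Re}m(\lambda)<0$. Let an informed player draw a uniform phase $\varphi$ and lob independently with probabilities $\theta+\delta\operatorname{Re}(e^{i\varphi}t^\lambda)$, with $\delta$ small. For straight lines, his loss at trial $t$ is

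$$\beta E(x_t-\theta)(s_t-\theta)\sim\tfrac12\beta\delta^2\operatorname{Re}m(\lambda)\,t^{\epsilon-1}.$$

He then beats the stationary strategy by a power of $t$.

We now define the optimal coefficient. Let $\mu$ be the Cauchy distribution $d\mu=d\omega/\{2\pi(\frac14+\omega^2)\}$, and put

$$g(\gamma)=\exp\int\log W_\gamma\,d\mu,\qquad I=\frac{\beta^2\theta(1-\theta)}{\alpha(1-\alpha)},\qquad \Lambda_0=\tfrac12\beta\rho(1)\theta(1-\theta),$$

$$\Lambda=\frac{\beta\,g(\gamma)}{I}-\Lambda_0. \tag{3}$$

The first term is the cost of learning $\theta$. The second is a gain, which arises because the opponent reacts one trial late. A power law gives $g(\gamma)=1-\frac1{2p}+\gamma$. The memory $\rho(u)=\frac12+u$ gives

$$g(\gamma)=\tfrac1{64}\left(\sqrt{15+25\gamma}+\sqrt{7+9\gamma}\right)^2 .$$

A lower bound cannot hold at every pair of curves, since a strategy might guess $\theta$ correctly. We therefore use families. A *level family* consists of pairs of curves satisfying Conditions 1–3, indexed by their optimal rate $\theta$ in a compact interval. The pairs have a common $\alpha$, take values in $(0,1)$, and are jointly $C^1$ in $(\theta,s)$.

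Every pair with values in $(0,1)$ and optimal rate $\theta_0$ lies in a level family. To obtain one, extend the curves slightly beyond $[0,1]$, translate them by $\theta-\theta_0$, and multiply $f_L-\alpha$ and $f_P-\alpha$ by $(1-\theta)/(1-\theta_0)$ and $\theta/\theta_0$, respectively.

**Theorem 1** *For any strategy and any level family,*

$$\limsup_{t\to\infty}\frac{L_t}{\log t}\ge\Lambda\qquad\text{for almost every }\theta.$$

The proof is given in Section IV.

## III Optimal strategy

The next theorem shows that the bound is sharp. It also gives the exact cost of a wrong guess of the curvature.

**Theorem 2** *For each $\gamma'\ge0$ there is a strategy, depending only on $\rho$ and $\gamma'$, such that for every pair of curves*

$$\lim_{t\to\infty}\frac{L_t}{\log t}=\frac{\beta\,g(\gamma')}{I}\int\frac{W_\gamma}{W_{\gamma'}}\,d\mu-\Lambda_0. \tag{4}$$

*This limit is $\Lambda$ when $\gamma'=\gamma$.*

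Thus $O(\log t)$ is attainable with no prior information on the curves. For $\rho\equiv1$ this contradicts Theorem 2 of [1]. The argument sketched there shows that the information about $\theta$ degenerates at a fixed state $s\ne\theta$. A good strategy, however, drives the state to $\theta$, where the scores of the nonlinear parts vanish.

Our main theorem decides when the guess can be dispensed with.

**Theorem 3** *There is a strategy with $\limsup L_t/\log t\le\Lambda$ for every pair of curves if and only if the memory is a power law.*

*More precisely, suppose it is not a power law. Take two level families on the same interval which, at each $\theta$, have equal $\alpha$ and $\beta$ but different $\gamma$. Then, for any strategy and almost every $\theta$, at least one of the two pairs has $\limsup L_t/\log t>\Lambda$.*

Such families exist. For $0.4\le\theta\le0.6$, take the straight lines with $\alpha=\frac12$ and $\beta=\frac14$, and obtain the second family by subtracting $(s-\theta)^2/20$ from both lines.

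To construct the strategy, we need some operators. A *filter* is a map

$$HY(v)=h_0Y(v)+\int_0^1h(u)Y(uv)\,du,\qquad \|H\|=|h_0|+\int_0^1|h(u)|u^{-1/2}du<\infty,$$

with real coefficients. Its symbol is $\hat H(\lambda)=h_0+\int_0^1h(u)u^\lambda du$, for $\operatorname{Re}\lambda\ge-\frac12$.

The isometry $Y\mapsto e^{\tau/2}Y(e^\tau)$ from $L^2(0,\infty)$ to $L^2(\mathbb R)$ turns $H$ into $h_0$ plus convolution with an integrable function on $(0,\infty)$. The Fourier multiplier is $\hat H(-\frac12+i\omega)$. Filters therefore form a commutative Banach algebra. With $\|Y\|_T^2=\int_0^TY^2dv$, we have $\|HY\|_T\le\|H\|\,\|Y\|_T$.

Let $R(v)=v^{-1}\int_0^vX$ be the running lob rate, and put

$$Y=X-\theta,\qquad D=R-\theta,\qquad U=S-\theta .$$

Since $Y=(vD)'$, two integrations by parts give

$$U=KD,\qquad vU'=\rho(1)Y+AD, \tag{5}$$

where

$$KD(v)=\rho(1)D(v)-\int_0^1u\rho'(u)D(uv)\,du,$$

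$$AD(v)=-\{\rho(1)+\rho'(1)\}D(v)+\int_0^1(u^2\rho')'D(uv)\,du.$$

Both kernels are bounded, so $|s_{t+1}-s_t|=O(1/t)$. The symbols are $\hat K=(\lambda+1)m$ and $\hat A=\lambda\hat K-\rho(1)(\lambda+1)$. Hence the filter $B_\gamma=\gamma K-(K/2+A)/\rho(1)$ satisfies

$$W_\gamma(\omega)=\operatorname{Re}\big(\overline{\hat K}\,\hat B_\gamma\big)(-\tfrac12+i\omega). \tag{6}$$

**Lemma 1** *There is an invertible filter $G_\gamma$ with $|\hat G_\gamma(-\frac12+i\omega)|^2=W_\gamma(\omega)$ and $\hat G_\gamma(0)^2=g(\gamma)$.*

*Proof:* By (6), $W_\gamma$ is a constant plus the Fourier transform of an integrable function. It is positive and bounded away from zero, so the Wiener–Lévy theorem [11] gives the same form for its logarithm:

$$\log W_\gamma(\omega)=c_0+\int_{\mathbb R}\psi(r)e^{-i\omega r}dr,\qquad\psi\in L^1 .$$

Here $\psi$ is real and even, because $W_\gamma$ is. Let $G_\gamma$ be the exponential of the filter corresponding to $c_0/2$ and $\psi1_{r>0}$. This gives the first identity. The characteristic function of $\mu$ is $e^{-|r|/2}$, so

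$$2\log\hat G_\gamma(0)=c_0+\int\psi(r)e^{-|r|/2}dr=\int\log W_\gamma\,d\mu.\qquad\square$$

Let $J$ be the filter with symbol

$$\hat J(\lambda)=\frac{\hat G_{\gamma'}(0)}{(\lambda+1)\hat G_{\gamma'}(\lambda)} .$$

It is a filter composed with the running average. It therefore has no constant term, and its kernel $j$ is square integrable. Also $\int_0^1j=\hat J(0)=1$.

In outline, the player works in sessions. Each session gives a Newton estimate $s-\hat F/\hat\beta$ of $\theta$, and he steers his running lob rate to the $J$-average of these estimates. A speed limit ensures convergence from any starting point. A small probe measures the slope, and it is enlarged when the errors become suspiciously large. The exponents below are chosen for ease of proof.

Put $t_n=\lceil e^{\sqrt n}\rceil$. The $n$-th session consists of the trials $t_n<t\le t_{n+1}$, and has length $M_n\sim t_n/(2\sqrt n)$. The player follows a continuous planned lob count $N(v)$ by choosing

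$$x_t=\lfloor N(t)\rfloor-\lfloor N(t-1)\rfloor .$$

Let $\bar S_n$ be the mean state in session $n$. Let $\hat F_n$ be the winning rate of its passes minus that of its lobs, as in [1]. We regard these as step functions $\bar S(v)$ and $\hat F(v)$, and put $\Gamma_n=J\hat F(t_n)$.

**The initial trials:** For $v\le t_{n_0}$, with $n_0$ a large absolute constant, put $N(v)=v/2$, $\bar S=\frac12$ and $\hat F=0$. Put $R_{n_0}=\frac12$.

**The $n$-th session ($n\ge n_0$):** The whole session is planned at time $t_n$ in four steps.

1. Consider the lobs in the sessions $k$ with $n/2\le k<n$. Let $\tilde s_t$ be $s_t$ minus the mean state of the lobs in its own session. Estimate $f_L'$ by $\sum\tilde s_tz_t/\sum\tilde s_t^2$, with $0/0=0$. Estimate $f_P'$ likewise from the passes. Let $\hat\beta_n$ be the resulting estimate of $f_P'-f_L'$, projected onto $[1/\log n,\log n]$.

2. Compute the target $\Theta_n=J\bar S(t_{n-1})-\Gamma_{n-1}/\hat\beta_n$.

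3. Let $R_{n+1}$ be the point nearest to $\Theta_n$ in
$$[R_n-1/n,\ R_n+1/n]\cap[1/\log n,\ 1-1/\log n].$$

4. On $[t_n,t_{n+1}]$, let $N$ be the linear interpolation from $t_nR_n$ to $t_{n+1}R_{n+1}$, plus or minus a symmetric tent which vanishes at both ends and has height
$$a_n=\begin{cases}n\sqrt{t_n},&\text{if }|\Gamma_n|>n^2/\sqrt{t_n}\quad(\text{an alarm}),\\ n^{-1/10}\sqrt{t_n},&\text{otherwise.}\end{cases}$$
Choose the sign that gives the states of the session the larger empirical variance.

The slope of $N$ is $R_n+O(n^{-1/2})$. For large $n_0$ it stays at least $1/(2\log n)$ away from 0 and 1, so the plan is feasible.

## IV Analysis of the strategy

We first expand the loss of an arbitrary sequence of shots. Positive constants $c,C$ may depend on the curves and the filters, but not on the sequence. Put

$$D^*(v)=|D(v)|+\int_0^1|D(uv)|\,du,$$

so that $\|D^*\|_T\le3\|D\|_T$ and $|U|+|AD|\le CD^*$. Our error terms have the form

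$$\mathcal E_T=1+TD^*(T)^2+\int_1^T\left[D^*(v)^2\{\eta(v/T)+\eta(D^*(v))\}+\frac{D^*(v)}v\right]dv,$$

where $\eta$ is a deterministic, bounded, nondecreasing function with $\eta(0+)=0$.

**Lemma 2** *For every sequence of shots and every $T\ge1$,*

$$\mathcal L_T\ge c\|D\|_T^2-C(1+\log T), \tag{7}$$

$$\mathcal L_T=\beta\|G_\gamma D\|_T^2-\Lambda_0\log T+O(\mathcal E_T). \tag{8}$$

*Moreover, for each fixed $\kappa\ge0$,*

$$\|G_\kappa D\|_T^2=\int_0^TKD\cdot B_\kappa D\,dv+O(\mathcal E_T). \tag{9}$$

*Proof:* The curves lie below their tangents at $\theta$, so $\alpha-w(x,s)\ge\beta(x-\theta)(s-\theta)$. By (5),

$$\mathcal L_T\ge\beta\int_0^TYU\,dv-C(1+\log T).$$

The filters taking $Y$ to $U$ and to $D$ have symbols $m$ and $1/(\lambda+1)$. Plancherel's theorem for $Y1_{(0,T]}$ gives $\int_0^TYU\ge(\inf W_0)\|D\|_T^2$. This proves (7).

Put $D_T=D1_{(0,T]}$. By (6), identity (9) is exact for $D_T$ when both integrals are taken over $(0,\infty)$. For any filter $H$, the Cauchy–Schwarz inequality gives

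$$\int_T^\infty(HD_T)^2dv\le\|H\|\int_0^TD(v)^2\int_0^{v/T}|h(u)|u^{-1/2}du\,dv .$$

The parts beyond $T$ are therefore $O(\mathcal E_T)$, which proves (9).

For (8), write

$$\alpha-w(X,S)=\{\alpha-w(\theta,S)\}+YF(S).$$

The first term is $\beta\gamma U^2+o(U^2)$ as $U\to0$. For the second, let $\Phi(y)=\int_\theta^{\theta+y}F$. By (5),

$$\rho(1)\int_0^TYF(S)\,dv=T\Phi(U(T))-\int_0^T\{\Phi(U)+F(S)\,AD\}\,dv .$$

Since $\Phi(U)=\beta U^2/2+O(|U|^3)$ and $F(S)=\beta U+O(U^2)$, we get

$$\int_0^T\{\alpha-w(X,S)\}\,dv=\beta\int_0^TKD\cdot B_\gamma D\,dv+O(\mathcal E_T). \tag{10}$$

It remains to compare this integral with $\mathcal L_T$, which uses the state at the left end of each interval $(t-1,t)$. On that interval, (5) shows that the integrand has derivative

$$\beta\rho(1)(x_t-\theta)^2/t+O\big(D^*(t)/t+1/t^2\big).$$

Hence $\mathcal L_T$ equals the integral minus $\frac12\beta\rho(1)\sum_{t\le T}(x_t-\theta)^2/t$, up to $O(\mathcal E_T)$. Now

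$$(x_t-\theta)^2=\theta(1-\theta)+(1-2\theta)(x_t-\theta),$$

and summation by parts gives $\sum(x_t-\theta)/t=O(1+\sum|D(t)|/t)$. Together with (9) and (10), this proves (8). □

The following lemma is proved in Appendix A.

**Lemma 3** *Under the proposed strategy, $v^2ED(v)^4$ grows at most like a power of $\log v$. For every filter $G$,*

$$vE\{GD(v)\}^2\to\frac1{2\pi I}\int\big|(\hat G\hat J)(-\tfrac12+i\omega)\big|^2d\omega. \tag{11}$$

*Proof of Theorem 2:* By Lemma 3 and Minkowski's inequality, $ED^*(v)^2=O(1/v)$ and $ED^*(v)^4=o(1/v)$. These give $E[D^{*2}\eta(D^*)]=o(1/v)$, and hence $E\mathcal E_T=o(\log T)$. By Lemma 1, the limit (11) for $G=G_\gamma$ is

$$\frac{g(\gamma')}I\int\frac{W_\gamma}{W_{\gamma'}}\,d\mu .$$

Taking expectations in (8) gives (4). □

We now turn to arbitrary strategies. The quantity $GR(v)/\hat G(0)$ is an estimator of $\theta$ with error $GD(v)/\hat G(0)$. This leads to the next lemma, proved in Appendix B.

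**Lemma 4** *Fix a strategy and a level family. For almost every $\theta$, almost surely on the event $D(v)\to0$, every invertible filter $G$ satisfies*

$$\liminf_{T\to\infty}\frac{\|GD\|_T^2}{\log T}\ge\frac{\hat G(0)^2}I .$$

*Proof of Theorem 1:* Take $\theta$ as in Lemma 4. We may assume $\limsup L_t/\log t<\infty$. Then (7) gives $E\|D\|_T^2=O(\log T)$. By Markov's inequality and the Borel–Cantelli lemma along $T=2^k$, we have $\|D\|_T^2=O(T^{1/10})$ almost surely.

The lob rate moves slowly, since $|vD'|\le1$. Thus $|D|\ge\frac23|D(v)|$ throughout $[v-v|D(v)|/4,\ v]$, and $v|D(v)|^3\le9\|D\|_v^2$. It follows that, almost surely,

$$D^*(v)=O(v^{-3/10}),\qquad\sum_t(s_t-\theta)^4<\infty. \tag{12}$$

To remove the terms at the end point, we average over the horizon. Put

$$\langle\phi\rangle_T=\frac2{(\log T)^2}\int_1^T\phi_v\,\frac{dv}v,$$

so that $\langle\log\rangle_T=1$. Fubini's theorem bounds $(\log T)^2\langle\mathcal E\rangle_T$ by a constant times

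$$\|D\|_T^2\left(1+\int_{1/T}^1\eta(u)\frac{du}u\right)+\log T\left(1+\int_1^T\Big\{D^{*2}\eta(D^*)+\frac{D^*}v\Big\}dv\right).$$

By (12) and $E\|D\|_T^2=O(\log T)$, we have $\langle\mathcal E\rangle_T\to0$ in probability.

Now (8) and Lemma 4 show that the negative part of $\langle\mathcal L\rangle_T-\Lambda$ tends to zero in probability. It is bounded by (7), so it tends to zero in mean. Therefore

$$\limsup L_t/\log t\ \ge\ \limsup E\langle\mathcal L\rangle_T\ \ge\ \Lambda.\qquad\square$$

If $\limsup L_t/\log t\le\Lambda$ at such a $\theta$, the positive part also tends to zero in mean. In that case (8) gives

$$\big\langle\|G_\gamma D\|^2\big\rangle_T\to g(\gamma)/I\quad\text{in probability}. \tag{13}$$

*Proof of Theorem 3:* On the line $\operatorname{Re}\lambda=-\frac12$ we have

$$W_\gamma=|\hat K|^2\{\operatorname{Re}(1/m)+\gamma\}. \tag{14}$$

For a power law, $\operatorname{Re}(1/m)$ is constant there. Then $W_\gamma/W_{\gamma'}$ is the constant $g(\gamma)/g(\gamma')$, and (4) equals $\Lambda$ for every guess.

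Conversely, take two families as in the statement, and a value $\theta$ outside their exceptional sets in Lemma 4. Let $\gamma_0\ne\gamma_1$ be the curvatures, and let $P_0,P_1$ be the laws of the infinite game. Suppose that the strategy has $\limsup L_t/\log t\le\Lambda$ under both. We show that the memory is a power law.

The two pairs have the same tangents at $\theta$, so their winning probabilities differ by $O((s_t-\theta)^2)$. Under $P_0$, the increments of the log likelihood ratio of $P_0$ to $P_1$ therefore have conditional means and variances $O((s_t-\theta)^4)$. By (12), this ratio has a finite limit $P_0$-almost surely. That property implies $P_0\ll P_1$ [14, Ch. VII, §6].

Consequently (13) holds in $P_0$-probability for both $\gamma_0$ and $\gamma_1$. Put $\bar\gamma=(\gamma_0+\gamma_1)/2$. The integral in (9) is affine in $\kappa$, so

$$\big\langle\|G_{\bar\gamma}D\|^2\big\rangle_T\to\frac{g(\gamma_0)+g(\gamma_1)}{2I}\quad\text{in }P_0\text{-probability}.$$

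Lemma 4 forces this limit to be at least $g(\bar\gamma)/I$. On the other hand, Jensen's inequality gives

$$\frac{g(\gamma_0)+g(\gamma_1)}{2g(\bar\gamma)}=\frac12\sum_{k=0}^1\exp\int\log\frac{W_{\gamma_k}}{W_{\bar\gamma}}\,d\mu\le\frac12\sum_{k=0}^1\int\frac{W_{\gamma_k}}{W_{\bar\gamma}}\,d\mu=1 .$$

Equality must hold, so $W_{\gamma_0}/W_{\bar\gamma}$ is constant. By (14), $\operatorname{Re}(1/m)$ is constant on the line.

By Condition 4 and Poisson's formula, $\operatorname{Re}m>0$ in the half-plane $\operatorname{Re}\lambda\ge-\frac12$. Thus $\hat K$ has no zero there, and it tends to $\rho(1)>0$ at infinity. The function

$$\hat A/\hat K=\lambda-\rho(1)/m(\lambda)$$

is therefore bounded and analytic in the half-plane. Its real part is constant on the boundary, so the function is constant. Since $m(0)=1$, we obtain $m(\lambda)=p/(\lambda+p)$ with $p=\rho(1)$. Hence $\rho(u)=pu^{p-1}$, and $p\ge1$ because $\rho$ is bounded. □

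## V Conclusion

The optimal coefficient of $\log t$ in the nonparametric lob-pass problem is governed by the geometric mean $g(\gamma)$. This function is affine in the curvature for a power-law memory, and strictly concave for every other memory satisfying Condition 4. A player with logarithmic loss never learns the curvature exactly, so one strategy can attain the optimal coefficient for all curves only in the first case.

Theorem 3 does not assert a gap that is uniform over strategies, and we expect that a long preliminary experiment makes the gap small. The exact trade-off between its length and the remaining gap is open. It would also be interesting to find the optimal coefficient when the memory is itself unknown, or when $W_0$ touches zero.

## Appendices

### A

Here we prove Lemma 3. We show successively that $R_n$ converges, that its error is $t_n^{-1/2}$ up to a power of $n$, and that this error is asymptotically filtered noise.

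**Basic estimates.** In session $n$, the lob count differs from a linear function by $O(a_n)$, and the total variation of the state is $O(M_n/t_n)$. Each shot has frequency at least $c/\log n$. Summation by parts shows that the conditional mean of $\hat F_n$, given the earlier sessions, is the session average of $F(s_t)$ plus $O(a_n\log n/t_n)$. Thus

$$\hat F_n=\beta(\bar S_n-\theta)+\varepsilon_n+b_n,\qquad |b_n|\le C\max_{[t_n,t_{n+1}]}U^2+\frac{Ca_n\log n}{t_n}, \tag{15}$$

where the $\varepsilon_n$ are martingale differences. By Hoeffding's lemma, $\varepsilon_n$ is conditionally sub-Gaussian with variance proxy $C\log n/M_n$.

Regard $\varepsilon$ and $b$ as step functions. On the initial trials put $\varepsilon=0$ and $b=-\beta(\frac12-\theta)$. Since $\int j=1$,

$$\Theta_n-\theta=\Big(\frac1\beta-\frac1{\hat\beta_n}\Big)\Gamma_{n-1}-\frac{J\varepsilon(t_{n-1})+Jb(t_{n-1})}\beta. \tag{16}$$

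By the Cauchy–Schwarz inequality on each session, $J\varepsilon(t_n)$ is sub-Gaussian with variance proxy $C(\int j^2)\log n/t_n$.

Next consider the slope estimate. By (5), the state sequences for the two signs of the probe differ by $2\rho(1)/t_n$ times the tent, up to $o(a_n/t_n)$. For large $n$, the chosen sequence therefore has empirical variance at least $ca_n^2/t_n^2$.

Any $C\log n$ consecutive trials of the session contain both shots, and the state changes by $O(\log n/t_n)$ over such a stretch. So, for either shot, the session contributes at least $cM_na_n^2/(t_n^2\log n)$ to $\sum\tilde s_t^2$. Each of the two denominators $V$ used for $\hat\beta_n$ thus satisfies

$$V\ge\frac{cn^{3/10}}{\log n}\ \text{ always},\qquad V\ge\frac{cn^{3/2}}{\log n}\ \text{ after an alarm in session }n-1. \tag{17}$$

Each slope estimate is a weighted average of difference quotients of the corresponding curve, plus $\xi/V$, where $\xi=\sum\tilde s_t\{z_t-w(x_t,s_t)\}$. The coefficients $\tilde s_t$ are fixed before their session starts. Hence $E\exp(y\xi-y^2V/8)\le1$ for real $y$, and

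$$P\big(|\xi|>V/\log n+x\big)\le2e^{-8x/\log n}. \tag{18}$$

Fix a large constant $n_1$. Let $\nu\ge n_1$ be the least integer such that, for all $n\ge\nu$ and both shots,

$$|J\varepsilon(t_n)|\le n/\sqrt{t_n},\qquad|\xi|\le V/\log n+n .$$

Then $P(\nu>n)\le C\exp(-n^{2/3})$. In particular, $t_{k\nu}$ has moments of all orders for each fixed integer $k$.

**Convergence.** The speed limit gives

$$|R(v)-R_n|\le C\{1+\log(t_{n+1}/v)\}/\sqrt n\qquad(v\le t_{n+1}).$$

To see this for $v$ in a session $k\ge n/4$, use $(n-k)/k\le8(\sqrt n-\sqrt k)/\sqrt n$. For earlier $v$ the bound is trivial. By (5), the same bound holds for $|S(v)-R_n|$.

For $n>\nu$ it follows that $J\bar S(t_{n-1})=R_n+O(n^{-1/2})$ and $\Gamma_{n-1}=F(R_n)+O(n^{-1/2})$. Therefore

$$\Theta_n-R_n=-\{F(R_n)+O(n^{-1/2}\log n)\}/\hat\beta_n .$$

Whenever $|R_n-\theta|\ge n^{-1/4}/2$, the next step is thus exactly $1/n$ toward $\theta$. Since $\log3>1$, we conclude that

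$$|R_n-\theta|\le n^{-1/4},\qquad\max_{[t_n,t_{n+1}]}|U|\le Cn^{-1/4}\qquad(n\ge3\nu). \tag{19}$$

For $n\ge6\nu$, the difference quotients in $\hat\beta_n$ are within $Cn^{-1/4}$ of the derivatives at $\theta$. By (17), $|\hat\beta_n-\beta|\le C/\log n$ after an alarm. Without an alarm, $\Gamma_{n-1}$ is small by definition. In both cases,

$$\Big|\Big(\frac1\beta-\frac1{\hat\beta_n}\Big)\Gamma_{n-1}\Big|\le\frac{C|\Gamma_{n-1}|}{\log n}+\frac{n^3}{\sqrt{t_n}}. \tag{20}$$

**A rough rate.** Put $Q_n=\max_{k\le n}\sqrt{t_k}\,|R_k-\theta|$. For $v\le t_n$, both $\sqrt v|D(v)|$ and $\sqrt v|U(v)|$ are at most $C(Q_n+n)$. For $n\ge6\nu$, (15) and (19) give

$$\sqrt{t_n}\,|Jb(t_{n-1})|\le C\big(n_1^{-1/4}Q_n+n^2+\sqrt{t_{3\nu}}\big),$$

$$\sqrt{t_n}\,|\Gamma_{n-1}|\le C\big(Q_n+n^2+\sqrt{t_{3\nu}}\big).$$

Substitute these bounds and (20) into (16). If $n_1$ is large, we obtain

$$\sqrt{t_{n+1}}\,|\Theta_n-\theta|\le\tfrac12Q_n+\Delta_n,\qquad\Delta_n=C\big(n^3+\sqrt{t_{3\nu}}\big).$$

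Step 3 of the strategy gives

$$|R_{n+1}-\theta|\le\max\{|\Theta_n-\theta|,\ |R_n-\theta|-1/n\}.$$

By induction, $Q_n\le\sqrt{t_n}\,r_n$ for $n\ge6\nu$, where $r_{6\nu}=1$ and

$$r_{n+1}=\max\Big\{r_n-\frac1n,\ \ r_n\sqrt{\frac{t_n}{t_{n+1}}},\ \ \frac{2\Delta_n}{\sqrt{t_{n+1}}}\Big\}.$$

The third entry is at most $1/(2\sqrt n)$, and $\sqrt{t_n/t_{n+1}}=1-(1+o(1))/(4\sqrt n)$. So $r_n$ decreases by at least $1/(5n)$ as long as $r_n\ge n^{-1/2}$. It falls below $n^{-1/2}$ before session $k_0\nu$, for an absolute integer $k_0$.

After that it stays below $n^{-1/2}$, and the first entry never exceeds the second. Hence, for all $n$,

$$Q_n\le C\big(n^3+\sqrt{t_{k_0\nu}}\big). \tag{21}$$

Since $n\sim(\log t_n)^2$, this proves the fourth-moment assertion.

**The exact rate.** Write $\|\cdot\|_{(2)}$ for the norm of $L^2(P)$. By (15), (16) and (21), every moment of $\sqrt{t_n}(R_n-\theta)$, $\sqrt{t_n}(\Theta_n-\theta)$ and $\sqrt{t_n}\,\Gamma_n$ is bounded by a power of $n$. Events whose probabilities decay faster than every power of $n$ therefore contribute $o(1)$ to their norms.

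Outside such an event, $R_{n+1}=\Theta_n$ and $|\hat\beta_n-\beta|\le C/\log n$. The first statement follows from the moment bounds. The second follows from (17), (19), and (18) with $x=n^{1/5}$.

By (19) and the tail bound for $\nu$,

$$M_nE\varepsilon_n^2\to\frac{\alpha(1-\alpha)}\theta+\frac{\alpha(1-\alpha)}{1-\theta}=\frac{\beta^2}I .$$

For $\phi\in L^2(0,1)$, extended by zero, orthogonality then gives

$$vE\Big(\int_0^1\phi(u)\varepsilon(uv)\,du\Big)^2=\sum_kM_kE\varepsilon_k^2\cdot\frac v{M_k}\Big(\int_{t_k/v}^{t_{k+1}/v}\phi\Big)^2\to\frac{\beta^2}I\int_0^1\phi^2, \tag{22}$$

because the mesh of the partition of $(0,1)$ tends to zero. The left side is always at most $C\int\phi^2$.

Put

$$q_n=1+\max_{k\le n}\sqrt{t_k}\,\|R_k-\theta\|_{(2)},\qquad q_n'=\max_{k\le n}\sqrt{t_k}\,\|\Gamma_k\|_{(2)} .$$

The probe satisfies $a_k/t_k\le k^{-1/10}(t_k^{-1/2}+|\Gamma_k|)$. The quadratic term in (15) has norm $o(t_n^{-1/2})$ by (21). Minkowski's inequality and dominated convergence now give

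$$\sqrt{t_n}\,\|Jb(t_n)\|_{(2)}\le o(1)(1+q_n'),\qquad\sqrt{t_n}\,\|\Gamma_n\|_{(2)}\le Cq_n+o(1)q_n' .$$

Thus $q_n'\le Cq_n$, and (16) yields

$$\sqrt{t_n}\,\big\|R_{n+1}-\theta+J\varepsilon(t_{n-1})/\beta\big\|_{(2)}\le o(1)\,q_n .$$

Since $\sqrt{t_n}\|J\varepsilon(t_{n-1})\|_{(2)}$ is bounded, so is $q_n$. The left side therefore tends to zero.

In session $n$, $R(v)$ is a convex combination of $R_n$ and $R_{n+1}$, plus $O(a_n/t_n)$. Also $\sqrt v\,\|J\varepsilon(v)-J\varepsilon(v')\|_{(2)}\to0$ as $v'/v\uparrow1$, by the bound after (22) and the continuity of dilations in $L^2$. Hence

$$\sqrt v\,\|D(v)+J\varepsilon(v)/\beta\|_{(2)}\to0 .$$

By dominated convergence, this remains true after applying a filter $G$. Finally, (22) for the kernel of $GJ$, together with Plancherel's theorem, gives (11). □

### B

Here we prove Lemma 4. It suffices to treat one invertible filter. Indeed, the filters form a separable space, the invertible ones form an open subset, and

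$$\|G'D\|_T\le\big(1+\|G'-G\|\,\|G^{-1}\|\big)\|GD\|_T .$$

Put $\hat\theta(v)=GR(v)/\hat G(0)$. Fix $q>1$ and $0<\epsilon<1/4$, and let $T_k=\lceil q^k\rceil$. For large $k$, let $\theta_k$ be the average of $\hat\theta$ over $(T_{k-1},T_k]$, projected onto the parameter interval. It is determined by the first $T_k$ trials, and

$$(T_k-T_{k-1})(\theta_k-\theta)^2\le\int_{T_{k-1}}^{T_k}(\hat\theta-\theta)^2dv. \tag{23}$$

Let $\ell_T(\vartheta)$ be the product of the conditional probabilities of $z_1,\dots,z_T$ under the parameter $\vartheta$, and put $\bar\ell_T=\int\ell_T(\vartheta)\,d\vartheta$. Let $\hat\ell_T$ be the same product with $\theta_k$ used on the trials in $(T_k,T_{k+1}]$, and a fixed parameter used on the first few trials.

Give $\theta$ the uniform prior. Under the marginal law of the game, $\hat\ell_T/\bar\ell_T$ is a positive martingale, so it is almost surely bounded. The posterior density is $\ell_T(\theta)/\bar\ell_T$. Conditioning on the data therefore gives

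$$P\Big(|\theta-\theta_k|\le T_k^{\epsilon-1/2},\ \ \ell_{T_k}(\theta)/\bar\ell_{T_k}\le T_k^{1/2-2\epsilon}\Big)\le2T_k^{-\epsilon}.$$

These bounds are summable. By (23), almost surely every large $k$ satisfies at least one of

$$\|\hat\theta-\theta\|_{T_k}^2\ge cT_k^{2\epsilon},\qquad\log\frac{\ell_{T_k}(\theta)}{\hat\ell_{T_k}}\ge\big(\tfrac12-2\epsilon\big)\log T_k-O(1). \tag{24}$$

By Fubini's theorem, this holds almost surely for almost every fixed $\theta$.

Fix such a $\theta$. Let $d_t$ be the conditional mean of the $t$-th increment of $\log(\ell_t(\theta)/\hat\ell_t)$, given the past and $x_t$. It is a Kullback–Leibler divergence. The conditional variance is at most $Cd_t$, since all probabilities are bounded away from 0 and 1. The martingale strong law gives, almost surely,

$$\log\frac{\ell_T(\theta)}{\hat\ell_T}=(1+o(1))\sum_{t\le T}d_t+O(1). \tag{25}$$

Suppose now that $D\to0$. Then $s_t\to\theta$ and $\theta_k\to\theta$. In a level family, $w_\vartheta(x,\vartheta)=\alpha$ for every $\vartheta$. Differentiation gives $\partial_\vartheta w_\vartheta(x,s)=\beta(x-\theta)$ at $\vartheta=s=\theta$. Thus, for $T_k<t\le T_{k+1}$,

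$$d_t=(1+o(1))\,\frac{\beta^2(x_t-\theta)^2}{2\alpha(1-\alpha)}\,(\theta_k-\theta)^2 .$$

The average of $(x_t-\theta)^2$ over this block tends to $\theta(1-\theta)$. By (23),

$$\sum_{t\le T_k}d_t\le(1+o(1))\,\frac{qI}2\,\|\hat\theta-\theta\|_{T_k}^2+O(1).$$

Combining this with (24) and (25), and using $\log T_{k+1}/\log T_k\to1$, we obtain

$$\liminf_{T\to\infty}\frac{\|\hat\theta-\theta\|_T^2}{\log T}\ge\frac{1-4\epsilon}{qI}.$$

Let $q\downarrow1$ and $\epsilon\downarrow0$ along sequences. Since $\hat\theta-\theta=GD/\hat G(0)$, the lemma follows. □
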